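\documentclass[letterpaper, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\mc}{\mathcal}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\dm}{d_{\min}}
\newcommand{\e}{\mathrm e}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert_\Lambda}

\begin{document}

\title{A Short Stability Proof for the Timescale Limits of\\ Diagonally Stable Linear-Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear-threshold network (LTN) describes the firing rates of coupled neural populations, and its state evolves in a box.
Retnaraj, Betteti, Davydov, Bullo, and Cort\'es associated with it a fast limit, the projected dynamical system (PDS), and a slow limit, the hard-selector system (HSS).
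Under Lyapunov diagonal stability (LDS), they showed that on this box the PDS is globally exponentially stable and the HSS is strongly globally asymptotically stable.
We give a shorter proof of both theorems, with the same hypotheses and decay rates.
The proof treats the selector as the maximizer of a linear function.
One symmetrization shows that the PDS contracts and that the slow Lyapunov function controls the distance between any two states.
Freezing the maximizer shows that this function decays.
Existence, uniqueness, and stability of the equilibrium then follow together, with no fixed-point theorem, matrix nonsingularity lemma, or analysis of switching surfaces.
\end{abstract}

\section{Introduction}
Firing-rate models combine a leak in each neural population with a nonlinear response to recurrent input.
When the coupling is asymmetric, the classical energy functions are unavailable, and convergence must come from another structural property.
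For Hopfield networks, Forti and Tesi~\cite{FT} showed that \emph{Lyapunov diagonal stability} (LDS) is such a property.

For \emph{linear-threshold networks} (LTNs) with unequal leak rates, Retnaraj et al.~\cite{source} approached the question through two limits, a projected dynamical system (PDS) and a hard-selector system (HSS).
Their main result~\cite[Theorems V.4 and VI.6]{source} is that LDS makes both limits globally stable on the state box.
They first construct the equilibrium, using Brouwer's theorem and a matrix lemma from~\cite{FT}, and then treat each limit by its own analysis of signs.
The sequel~\cite{sequel} proves that LDS gives exponential stability of the networks themselves.
It also upgrades the slow-limit theorem to exponential stability, a strengthening that we do not pursue.

The closest other work concerns best-response dynamics.
With equal leak rates, the HSS is the best-response dynamics of a monotone variational inequality, and the slow Lyapunov function of~\cite{source} is its gap function.
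Envelope arguments for the decay of such gaps appear in~\cite{HSo,HSa,CKA,Harks}, and Hofbauer and Sorin~\cite{HSo} use the decay to prove that saddle points exist.
Ghosh~\cite[Section 4.3]{Ghosh} handles unequal speeds in games with single-valued best responses by weighting the gap.
We use the envelope argument in its most elementary form, which also occurs in~\cite[Lemma IV.4]{sequel}.
Symmetrization and error bounds for gap functions are standard for strongly monotone variational inequalities~\cite{FP}, as is the use of monotonicity for projected dynamics~\cite{ZN}.
We claim none of these devices as new.
The simplification comes from arranging them around inequalities that do not mention the equilibrium, so that it need not be constructed first.

\textbf{Contributions:} Under LDS, for arbitrary positive leak rates and states in the box:
\begin{enumerate}[(i)]
\item we obtain a two-point inequality for each limit from one symmetrization;
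\item we prove both theorems of~\cite{source}, including existence and uniqueness of the equilibrium, from these inequalities and one derivative computation;
\item we obtain, with no further work, an explicit bound on the distance from any HSS solution to the equilibrium.
\end{enumerate}
Sections~II and~III fix the notation and state the problem.
Section~IV proves the two-point inequalities.
Sections~V and~VI treat the slow and fast limits, in that order because the slow limit supplies the equilibrium.
Section~VII compares the proof with earlier ones, and Section~VIII concludes.

\section{Preliminaries}
\subsection{Notation}
Let \(\mathbb D^n_+\) denote the positive diagonal \(n\times n\) matrices, and let \([\,\cdot\,]_0^1\) denote componentwise clipping to \([0,1]\).
We write \(A\in\mc{LDS}\) if \(A^\top\Lambda+\Lambda A\) is negative definite for some \(\Lambda\in\mathbb D^n_+\), called a certificate.
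Given a certificate, set \(\ip{a}{b}=a^\top\Lambda b\) and \(\nrm{a}^2=\ip{a}{a}\).
Let \(\mu>0\) be the largest constant such that
\begin{equation}\label{eq:mu}
\ip{Az}{z}\le-\mu\nrm{z}^2\qquad\text{for all } z\in\R^n.
\end{equation}
The hard selector \(h(a)\) equals \(\{0\}\), \([0,1]\), or \(\{1\}\) according as \(a<0\), \(a=0\), or \(a>0\).
Equivalently,
\begin{equation}\label{eq:h}
h(a)=\operatorname*{arg\,max}_{\zeta\in[0,1]}\ a\zeta .
\end{equation}
For \(a\in\R^n\), put \(\mc H(a)=h(a_1)\times\dots\times h(a_n)\).
A solution of a differential equation or inclusion is a locally absolutely continuous curve on \([0,\infty)\) that satisfies it almost everywhere (a.e.).

\subsection{Projected dynamical systems}
For a closed convex polyhedron \(\X\) and \(x\in\X\), let \(\Pi_\X(x,v)\) be the Euclidean projection of \(v\) onto the tangent cone of \(\X\) at \(x\).
If \(g\) is Lipschitz, then \(\dot x=\Pi_\X(x,g(x))\) has a solution in \(\X\) from every point of \(\X\)~\cite[Theorem 2]{DN}.

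\subsection{Discontinuous dynamical systems}
Suppose that a set-valued map \(\mc F\) on \(\R^n\) has a closed graph, nonempty compact convex values, and at most linear growth.
Then \(x'\in\mc F(x)\) has a solution from every point~\cite[\S7]{Filippov},~\cite[Section 1.2]{BHS}.
An equilibrium is a point with \(0\in\mc F(x)\).
Since solutions need not be unique, a stability property is called \emph{strong} if it holds for all of them.

These two existence theorems, which~\cite{source} also needs, are the only cited results used in our proofs.
Neither involves LDS or says anything about equilibria.

\section{Problem setup}
Fix a dissipation matrix \(D=\diag(d_1,\dots,d_n)\in\mathbb D^n_+\), a synaptic matrix \(W\in\R^{n\times n}\), and an input \(u\in\R^n\).
Put \(A=W-D\), \(\dm=\min_i d_i\), and
\[
g(x)=Ax+u,\qquad \X=\{x: Dx\in[0,1]^n\}.
\]
For \(\tau>0\), the \(\tau\)-LTN of~\cite{source} is
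\begin{equation}\label{eq:tLTN}\tag{$\tau$-LTN}
x'=-Dx+[Dx+\tau g(x)]_0^1,
\end{equation}
where the prime denotes differentiation in the slow time \(s=t/\tau\).
The usual LTN is the case \(\tau=1\).
The fast limit (\(\tau\to0^+\), in time \(t\)) and the slow limit (\(\tau\to\infty\), in time \(s\)) are
\begin{align}
\dot x&=P(x):=\Pi_\X(x,g(x)),\label{eq:PDS}\tag{PDS}\\
x'&\in-Dx+\mc H(g(x)).\label{eq:HSS}\tag{HSS}
\end{align}
Both satisfy the hypotheses of the existence theorems above.
Solutions of~\eqref{eq:HSS} that start in \(\X\) stay there (Lemma~\ref{lem:inv}).
As in~\cite{source}, the state space is \(\X\), and global stability refers to all initial states in \(\X\).

For a certificate \(\Lambda\), the slow Lyapunov function of~\cite{source} is
\[
V_\infty(x)=\max_{\zeta\in\{0,1\}^n}\ip{g(x)}{\zeta-Dx}.
\]
The main result of~\cite{source} answers the following problem.

\begin{problem}[Endpoint stability under LDS]\label{prob}
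Let \(A\in\mc{LDS}\) with certificate \(\Lambda\).
Show that~\eqref{eq:PDS} and~\eqref{eq:HSS} have the same unique equilibrium \(x^\star\), and that on \(\X\):
\begin{enumerate}[(i)]
\item \(x^\star\) is strongly globally asymptotically stable (GAS) for~\eqref{eq:HSS}, with \(V_\infty\) decaying at rate \(\dm\);
\item \(x^\star\) is globally exponentially stable (GES) for~\eqref{eq:PDS}, with \(\nrm{x-x^\star}\) decaying at rate \(\mu\).
\end{enumerate}
\end{problem}

From now on, \(A\in\mc{LDS}\) and a certificate \(\Lambda\) is fixed.

\section{The endpoints: equilibria and two-point inequalities}
We first express \(V_\infty\) and \(P\) through the selector.
Since \(\Lambda\) is positive and diagonal,~\eqref{eq:h} shows that the maximizers of \(\ip{g(x)}{\zeta}\) over \([0,1]^n\) are exactly the points of \(\mc H(g(x))\).
This set contains a vertex of the cube, so
\begin{equation}\label{eq:V}
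\begin{gathered}
V_\infty(x)\ge\ip{g(x)}{\zeta-Dx}\quad\text{for all }\zeta\in[0,1]^n,\\
\text{with equality if and only if }\zeta\in\mc H(g(x)).
\end{gathered}
\end{equation}
Taking \(\zeta=Dx\) gives \(V_\infty\ge0\) on \(\X\).
As a maximum of finitely many polynomials, \(V_\infty\) is Lipschitz on \(\X\).

The tangent cones of a box are products of lines and half-lines.
The projection therefore sets to zero the components of \(g(x)\) that point out of the box, and keeps the others:
\begin{equation}\label{eq:P}
P_i(x)=
\begin{cases}
0, & d_ix_i\in h(g_i(x)),\\
g_i(x)\ne0, & \text{otherwise}.
\end{cases}
\end{equation}
By~\eqref{eq:P}, and by~\eqref{eq:V} with \(\zeta=Dx\), every \(x\in\X\) satisfies
\begin{equation}\label{eq:eq}
P(x)=0\iff Dx\in\mc H(g(x))\iff V_\infty(x)=0.
\end{equation}
The middle condition defines the equilibria of~\eqref{eq:HSS} and itself forces \(x\in\X\).
Thus the equilibria of either limit are the zeros of \(V_\infty\) in \(\X\).

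\begin{lemma}[Two-point inequalities]\label{lem:two}
For all \(x,y\in\X\),
\begin{align}
V_\infty(x)+V_\infty(y)&\ge\mu\dm\nrm{x-y}^2,\label{eq:twoV}\\
\ip{P(x)-P(y)}{y-x}&\ge\mu\nrm{x-y}^2.\label{eq:twoP}
\end{align}
\end{lemma}
\begin{proof}
We claim that
\[
V_\infty(x)/\dm\quad\text{and}\quad\ip{P(x)}{y-x}
\]
are both at least \(\ip{g(x)}{y-x}\).
For the first, take \(\zeta=Dx+\dm(y-x)\) in~\eqref{eq:V}.
This is allowed because \(\zeta_i\) lies between \(d_ix_i\) and \(d_iy_i\).
For the second, if \(P_i(x)\ne g_i(x)\), then \(P_i(x)=0\) and \(d_ix_i\in h(g_i(x))\), so \(g_i(x)(y_i-x_i)\le0\) by~\eqref{eq:h}.

Now add each bound to its copy with \(x\) and \(y\) exchanged.
By~\eqref{eq:mu}, the common lower bound is
\[
\ip{g(x)-g(y)}{y-x}=-\ip{A(x-y)}{x-y}\ge\mu\nrm{x-y}^2,
\]
which gives both inequalities.
\end{proof}

\section{Slow limit: hard-selector inclusion}
We now solve Problem~\ref{prob}(i).
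The decay estimate is proved first, and the equilibrium is obtained from it.

\begin{theorem}[Strong GAS of the slow limit under LDS]\label{thm:slow}
Let \(A\in\mc{LDS}\) with certificate \(\Lambda\).
Then~\eqref{eq:HSS} has a unique equilibrium \(x^\star\), which is strongly GAS on \(\X\).
Every solution with \(x(0)\in\X\) satisfies
\begin{align}
V_\infty(x(s_2))&\le\e^{-\dm(s_2-s_1)}V_\infty(x(s_1)),\label{eq:decay}\\
\nrm{x(s)-x^\star}^2&\le\frac{\e^{-\dm s}}{\mu\dm}\,V_\infty(x(0))\label{eq:dist}
\end{align}
for all \(0\le s_1\le s_2\) and \(s\ge0\).
\end{theorem}
\begin{proof}
Since \(V_\infty\) is Lipschitz on \(\X\), the function \(V_\infty\circ x\) is locally absolutely continuous.
Hence, at almost every \(s>0\), both \(x\) and \(V_\infty\circ x\) are differentiable and~\eqref{eq:HSS} holds.
Fix such an \(s\), and put
\[
v=x'(s),\qquad a=g(x(s)),\qquad \sigma=v+Dx(s)\in\mc H(a).
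\]
Keep \(\sigma\) frozen.
By~\eqref{eq:V}, the function
\[
r\mapsto V_\infty(x(r))-\ip{g(x(r))}{\sigma-Dx(r)}
\]
is nonnegative and vanishes at \(r=s\).
Its derivative therefore vanishes there too.
These two facts read
\[
V_\infty(x(s))=\ip{a}{v},\quad
(V_\infty\circ x)'(s)=\ip{Av}{v}-\ip{a}{Dv}.
\]
By~\eqref{eq:h}, each product \(a_iv_i=a_i(\sigma_i-d_ix_i(s))\) is nonnegative, so \(\ip{a}{Dv}\ge\dm\ip{a}{v}\).
Also \(\ip{Av}{v}\le0\) by~\eqref{eq:mu}.
Thus \((V_\infty\circ x)'\le-\dm V_\infty\circ x\) a.e., so \(\e^{\dm s}V_\infty(x(s))\) is nonincreasing.
This is~\eqref{eq:decay}.

Since a solution exists,~\eqref{eq:decay} shows that the minimum of \(V_\infty\) on the compact set \(\X\) is zero.
If \(x^\star\) attains it, then~\eqref{eq:twoV} gives
\[
\mu\dm\nrm{y-x^\star}^2\le V_\infty(y)\qquad\text{for all }y\in\X.
\]
So \(x^\star\) is the only zero of \(V_\infty\) in \(\X\), hence the only equilibrium, and~\eqref{eq:dist} follows from~\eqref{eq:decay}.
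The right side of~\eqref{eq:dist} tends to zero as \(s\to\infty\), and also uniformly in \(s\) as \(x(0)\to x^\star\).
This is strong GAS.
\end{proof}

\section{Fast limit: projected dynamical system}
The other two-point inequality solves Problem~\ref{prob}(ii).

\begin{theorem}[GES of the fast limit under LDS]\label{thm:fast}
Let \(A\in\mc{LDS}\) with certificate \(\Lambda\).
Then \(x^\star\) is the unique equilibrium of~\eqref{eq:PDS}, and every solution in \(\X\) satisfies
\[
\nrm{x(t)-x^\star}\le\e^{-\mu t}\nrm{x(0)-x^\star},\qquad t\ge0.
\]
\end{theorem}
\begin{proof}
The first claim follows from~\eqref{eq:eq} and Theorem~\ref{thm:slow}.
Since \(P(x^\star)=0\), taking \(y=x^\star\) in~\eqref{eq:twoP} gives, a.e.,
\[
\tfrac{d}{dt}\nrm{x-x^\star}^2=2\ip{P(x)}{x-x^\star}\le-2\mu\nrm{x-x^\star}^2 .
\]
Hence \(\e^{2\mu t}\nrm{x(t)-x^\star}^2\) is nonincreasing.
\end{proof}

This completes the proof of~\cite[Theorems V.4 and VI.6]{source}, with the same constants \(\mu\) and \(\dm\).

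\section{Discussion}
The Lyapunov functions are those of~\cite{source}, since the theorems are statements about them.
Three parts of the earlier arguments are no longer needed.

\emph{Construction of the equilibrium.}
In~\cite[Proposition IV.2]{source}, this takes Brouwer's theorem, a secant-slope representation of the activation, and the nonsingularity of \(D-KW\) for all diagonal \(0\preceq K\preceq I\).
Three more propositions carry the result to the limits.
For general activations,~\cite[Proposition IV.2]{sequel} uses invariance of domain, and the equal-speed analysis in~\cite{Hough} uses the Hartman--Stampacchia theorem.
Here existence and uniqueness follow from the two estimates that prove stability.

\emph{Analysis of the switching surfaces.}
The decay proof in~\cite{source} expands \(V_\infty\) into positive and negative parts and separates the three signs of each \(g_i\).
To handle sliding, it uses the fact that an absolutely continuous function has zero derivative a.e.\ on its zero set.
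The equal-speed proof in~\cite[Appendix A.1]{Harks} first derives two one-sided envelope formulas.
We use only that a derivative vanishes at a minimum, whether or not the solution slides.

\emph{Passage from decay to stability.}
In~\cite{source}, this is a separate positive-definiteness and \(\varepsilon\)--\(\delta\) argument, which gives no rate for the state.
For Lipschitz activations,~\cite[Section IV]{sequel} bounds the distance to the equilibrium through singular values of \(D-KW\), and again by integrating the length of a trajectory.
Here one test point in~\eqref{eq:V} suffices, and the same symmetrization settles the fast limit.

Our comparison with~\cite{sequel} is confined to its Section~IV.
Estimate~\eqref{eq:dist} bounds \(\nrm{x(s)-x^\star}\) by a constant times \(\e^{-\dm s/2}\nrm{x(0)-x^\star}^{1/2}\).
This is more than~\cite{source} asserts, but it is not the strong GES of~\cite{sequel}, whose bound is linear in the initial distance.

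\begin{remark}[The state space]
Estimate~\eqref{eq:decay} can fail outside \(\X\).
Take \(A=-I\), \(\Lambda=I\), \(D=\diag(1,2)\), and \(u=(0,2)^\top\).
Then \(x(s)=(0,\tfrac12(1+\e^{-2s}))^\top\) solves~\eqref{eq:HSS}, and \(V_\infty(x(s))=-\tfrac12(3-\e^{-2s})\e^{-2s}\).
For large \(s\), this exceeds \(\e^{-s}V_\infty(x(0))=-\e^{-s}\).
\end{remark}

The same steps apply at finite \(\tau\).
The next result is not needed above and, up to the prefactor, is a case of~\cite[Theorem IV.5]{sequel}.
We write its Lyapunov function as a regularized gap in the sense of Fukushima~\cite{Fukushima}.

\begin{proposition}[Finite timescales under LDS]
Let \(A\in\mc{LDS}\) with certificate \(\Lambda\), and let \(\tau>0\).
Put \(\rho=\min\{\dm,2\mu\tau\}\) and \(c=\min\{\dm,\mu\tau/2\}\).
Every solution of~\eqref{eq:tLTN} with \(x(0)\in\X\) satisfies
\[
\nrm{x(s)-x^\star}^2\le\frac{2\e^{-\rho s}}{c\mu}\,V_\infty(x(0)),\qquad s\ge0.
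\]
In particular, \(x^\star\) is an equilibrium of~\eqref{eq:tLTN} and is GAS on \(\X\).
\end{proposition}
\begin{proof}
The solution stays in \(\X\) by Lemma~\ref{lem:inv}.
On \(\X\), define
\[
V_\tau(x)=\max_{\zeta\in[0,1]^n}\Big(\ip{g(x)}{\zeta-Dx}-\tfrac1{2\tau}\nrm{\zeta-Dx}^2\Big).
\]
This function is Lipschitz and \(0\le V_\tau\le V_\infty\), so \(V_\tau(x^\star)=0\).
The maximizer is \(\sigma=[Dx+\tau g(x)]_0^1\).
Put \(v=\sigma-Dx=x'\) and \(a=g(x)-v/\tau\), so that \(V_\tau=\ip{a}{v}+\nrm{v}^2/(2\tau)\).
First-order optimality of \(\sigma_i\), tested against \(d_ix_i\), gives \(a_iv_i\ge0\).
Freezing \(\sigma\) as in Theorem~\ref{thm:slow} yields, a.e.,
\begin{align*}
(V_\tau\circ x)'&=\ip{Av}{v}-\ip{a}{Dv}\\
&\le-\mu\nrm{v}^2-\dm\ip{a}{v}\le-\rho\,V_\tau\circ x .
\end{align*}
Taking \(\zeta=Dx+c(y-x)\) and symmetrizing as in Lemma~\ref{lem:two} gives, for \(x,y\in\X\),
\[
V_\tau(x)+V_\tau(y)\ge c\big(\mu-\tfrac c\tau\big)\nrm{x-y}^2\ge\tfrac{c\mu}2\nrm{x-y}^2 .
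\]
Set \(y=x^\star\) and use \(V_\tau(x(s))\le\e^{-\rho s}V_\infty(x(0))\).
\end{proof}

\section{Conclusions}
Under LDS, the stability of both timescale limits on the state box follows from one description of the hard selector, as the maximizer of a linear function.
Comparing two states gives contraction of the fast limit and a lower bound for the slow Lyapunov function.
Freezing the maximizer gives the decay of that function, and the equilibrium is then its unique zero.

\appendices
\section{Forward invariance of the state box}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\begin{lemma}[Forward invariance]\label{lem:inv}
Let \(x\) be locally absolutely continuous, with \(x(0)\in\X\) and \(\sigma:=x'+Dx\in[0,1]^n\) a.e.
Then \(x(s)\in\X\) for all \(s\ge0\).
\end{lemma}
\begin{proof}
The functions \(\e^{d_is}x_i(s)\) and \(\e^{d_is}(1-d_ix_i(s))\) are nonnegative at \(s=0\).
Their derivatives, \(\e^{d_is}\sigma_i\) and \(d_i\e^{d_is}(1-\sigma_i)\), are nonnegative a.e.
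Hence \(0\le d_ix_i(s)\le1\) for all \(s\ge0\).
\end{proof}

\end{document}
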